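\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{A Short Proof of Constraint Definability\\ in Tractable Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a model under a probabilistic constraint requires stating the constraint in terms of the model's parameters. For sum-product networks, Papantonis and Belle showed that conditional and interventional constraints amount to multilinear equations, and independence constraints to quadratic ones. In this paper, we derive all three results from one observation: when an event is required to be equally likely under two conditions, the squared parameters cancel, whatever the conditions are. The proof needs no expansion in indicator variables, no disjointness argument and no matrix factorization. It also shows that the independence equations are multilinear. Like the original proofs, it takes the parameters to be the coefficients of the network polynomial. We then extend the results to the edge weights of normalized decomposable networks.
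\end{abstract}

\section{Introduction}

Prior knowledge about a domain often takes the form of an equality between probabilities. We may want an outcome to be equally likely in two groups, an intervention to have no effect, or two variables to be independent. An optimizer, however, works with parameters, so each requirement has to be translated into equations that the parameters must satisfy.

Papantonis and Belle \cite{PB20} gave such a translation for sum-product networks (SPNs) \cite{PD11}. Their main result consists of three theorems, one for each of these requirements, and each theorem has its own derivation and its own analysis of degrees.

In this paper, we treat the three requirements as one. Each says that an event $E$ is as likely given $F$ as it is given $G$, and they differ only in the choice of $E$, $F$ and $G$. The general statement is easier to prove than its special cases, because the structure of the events plays no part in it. Its proof takes two sentences, and the three theorems follow by substitution.

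After discussing earlier work and fixing notation, we give the whole proof in Section~\ref{sec:main}. The remaining sections contain an example, an extension to edge weights and some closing remarks. The proof does not depend on them.

\section{Related work and Context}

The closest work is \cite{PB20}, to which all our comparisons refer; see also the same authors' later article \cite{PB21}. For conditional and independence constraints, they write each marginal as a polynomial in indicator variables, multiply these out, and compare coefficients. For interventional constraints, that computation is omitted on account of its length. Multilinearity is obtained in two cases by checking that the factors being multiplied have no parameter in common. For independence this check fails, and they are left with squared parameters.

A second route comes from algebraic statistics, where independence is described by the $2\times2$ minors of a marginal table \cite{GSS05,KRS17}. The usual proof shows that independence means rank one, by factoring a rank-one table and normalizing the factors, and then invokes the characterization of rank by minors \cite[Proposition~3.1 and Definition~3.2]{KRS17}. The minors are multilinear, so the existence of multilinear equations for independence is classical. To obtain the other two theorems in this way, one must also recast their constraints as independence statements.

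Clearing denominators in an equality of conditional probabilities is a standard step, and we take it from \cite{PB20}. Duarte and G\"orgen \cite{DG18} use equations of the same kind to describe staged tree models. Multilinear constraints arising from independence also appear in the work of de Campos and Cozman \cite{CC05}. More recent work on constrained circuits has concentrated on algorithms, using convex optimization \cite{GQC24} or penalty terms \cite{KMSN24}.

Our contribution is a simplification. We do not try to keep the factors disjoint, and observe that any squares produced by their overlap cancel. This lets one argument cover all three cases, with none of the intermediate steps of either route.

\section{Background}

This section fixes the notation and the meaning of the statements to be proved.

\subsection{SPNs}

Let $X_1,\dots,X_n$ be variables with finitely many values, and let $\Omega$ be the set of their joint states. An SPN $\mathcal S$ is a rooted acyclic circuit of products and non-negatively weighted sums, whose leaves are indicators of values of the variables. We write $f(\x)$ for its value at the state $\x$. The numbers $f(\x)$ are the coefficients of the network polynomial. They serve as the \emph{parameters} in the proofs and the worked example of \cite{PB20}, and we use the word in the same sense.

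For events $E,F\subseteq\Omega$, write $EF$ for $E\cap F$, and put
\[
[E]=\sum_{\x\in E}f(\x),\qquad\text{so that}\qquad
\Pr(E)=\frac{[E]}{[\Omega]},\quad \Pr(E\mid F)=\frac{[EF]}{[F]}.
\]
We have $[\Omega]>0$, since $\mathcal S$ represents a distribution, but we do not require $[\Omega]=1$. Individual states may have probability zero. As usual, a constraint that mentions $\Pr(E\mid F)$ presupposes $\Pr(F)>0$.

\subsection{Causality}

As in \cite{PB20}, there are no unobserved confounders, and the parents of the intervened variable $X_i$ are given. Let $\y$ be a state of the other variables $\X_{-i}$, and let $C_\y$ be the event that the parents take the values specified in $\y$. Interventional probabilities are given by Pearl's formula \cite{Pearl09}, which is also the starting point of \cite{PB20}:
\begin{equation}\label{eq:do}
\Pr(\y\mid do(X_i=a))=\frac{\Pr(\X_{-i}=\y,\,X_i=a)}{\Pr(X_i=a\mid C_\y)}.
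\end{equation}
The formula presupposes a positive denominator whenever $\Pr(C_\y)>0$. We also allow $\Pr(C_\y)=0$. The left-hand side is then zero, because intervening on a variable does not change the distribution of its parents.

\subsection{Systems of equations}

A polynomial is \emph{multilinear} if it has degree at most one in each parameter. This is the property that \cite{PB20} calls ``multivariate linear'' and verifies in its proofs.

The term cannot mean total degree one, since the constraints are not convex. For two binary variables, list the probabilities of $00,01,10,11$ in order. Then $(9,3,3,1)/16$ and $(1,3,3,9)/16$ both satisfy $\Pr(X_1\mid X_2=0)=\Pr(X_1\mid X_2=1)$, but their average $(5,3,3,5)/16$ does not.

\section{Main Results}\label{sec:main}

All of our equations come from one quadratic form in the parameters,
\[
D(E;F,G)=[EF]\,[G]-[EG]\,[F].
\]

\begin{lemma}\label{lem}
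For any events $E,F,G$, the form $D(E;F,G)$ is multilinear. If $F$ and $G$ have positive probability, it vanishes exactly when $\Pr(E\mid F)=\Pr(E\mid G)$.
\end{lemma}

\begin{proof}
Each of the two products contains $f(\x)^2$ once if $\x\in EFG$, and not at all otherwise, so the squares cancel. Dividing by $[F][G]$ gives the second claim.
\end{proof}

It remains to name the events. Throughout, $\mathcal S$ is any SPN representing a distribution over $X_1,\dots,X_n$.

\subsection{Conditional constraints}

Here the two conditions are the two values of a variable.

\begin{theorem}\label{thm:cond}
For binary $X_i,X_j$, the constraint $\Pr(X_i\mid X_j=0)=\Pr(X_i\mid X_j=1)$ is equivalent to two multilinear equations in the parameters of $\mathcal S$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, the equations are $D(X_i=a;\,X_j=0,\,X_j=1)=0$ for $a=0,1$.
\end{proof}

\subsection{Interventional constraints}

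For interventions, both conditions also fix the values of the parents.

\begin{theorem}\label{thm:int}
For binary $X_i$, the constraint $\Pr(\X_{-i}\mid do(X_i=0))=\Pr(\X_{-i}\mid do(X_i=1))$ is equivalent to a system of multilinear equations in the parameters of $\mathcal S$, one for each state of $\X_{-i}$.
\end{theorem}

\begin{proof}
Fix $\y$, and let $E=\{\X_{-i}=\y\}$ and $F_a=C_\y\cap\{X_i=a\}$. If $\Pr(C_\y)>0$, then, since $E\subseteq C_\y$, the right-hand side of \eqref{eq:do} is $\Pr(C_\y)\Pr(E\mid F_a)$. By Lemma~\ref{lem}, the constraint at $\y$ is equivalent to the multilinear equation $D(E;F_0,F_1)=0$. If $\Pr(C_\y)=0$, the constraint at $\y$ and this equation both read $0=0$.
\end{proof}

\subsection{Independence constraints}

For independence, the second condition is the certain event.

\begin{theorem}\label{thm:ind}
For binary $X_i,X_j$, the constraint $\Pr(X_i,X_j)=\Pr(X_i)\Pr(X_j)$ is equivalent to four quadratic equations in the parameters of $\mathcal S$. These equations are also multilinear.
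\end{theorem}

\begin{proof}
For each of the four pairs $E=\{X_i=a\}$, $F=\{X_j=b\}$, multiplying $\Pr(EF)=\Pr(E)\Pr(F)$ by $[\Omega]^2>0$ gives the equivalent equation $D(E;F,\Omega)=0$. It is multilinear by Lemma~\ref{lem}.
\end{proof}

\section{Applying the framework}

To see the cancellation at work, consider the example of \cite{PB20}, in which there are three binary variables and $X_1,X_2$ are required to be independent. Put $p_{ab}=f(a,b,0)+f(a,b,1)$. Then
\begin{align*}
D(X_1=1;\,X_2=1,\,\Omega)
&=p_{11}(p_{00}+p_{01}+p_{10}+p_{11})-(p_{10}+p_{11})(p_{01}+p_{11})\\
&=p_{00}p_{11}-p_{01}p_{10},
\end{align*}
which is the classical minor. Relabelling the values changes only its sign, so any one of the four equations suffices. The corresponding equation in \cite{PB20} has $1$ in place of the factor $[\Omega]=p_{00}+p_{01}+p_{10}+p_{11}$. That replacement removes one of the two copies of $p_{11}^2$, which explains why squares remain there.

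Several variants are mentioned in \cite{PB20} without proof, and they follow in the same way.
\begin{itemize}
\item Equality of $\Pr(E\mid F)$ and $\Pr(E\mid G)$ within a context $C$ is $D(E;FC,GC)=0$.
\item Independence of $E$ and $F$ within a context $C$ is $D(E;FC,C)=0$. Letting $C$ range over the values of a variable gives conditional independence.
\item The constraint $\Pr(\y\mid do(X_i=a))=\Pr(\y)$ is $D(E;F_a,C_\y)=0$, in the notation of the proof of Theorem~\ref{thm:int}.
\end{itemize}
None of these requires binary variables.

\section{An extension to edge weights}

In practice, one trains the weights on the edges of an SPN, so it is natural to ask whether the theorems hold with these as the parameters. This needs a further argument, since one weight can affect many states.

An SPN is \emph{decomposable} if the children of each product node involve disjoint sets of variables. Its weights are \emph{normalized} if they add up to one at each sum node. We regard the weight of each edge as a separate unknown.

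\begin{theorem}\label{thm:weights}
Let $\mathcal S$ be decomposable. For any events $E,F,G$, there is a multilinear polynomial in the weights that agrees with $D(E;F,G)$ whenever the weights are normalized. Hence, for normalized weights, the constraints of Theorems~\ref{thm:cond}--\ref{thm:ind} are equivalent to multilinear systems in the weights, with the same numbers of equations.
\end{theorem}

\begin{proof}
Each $f(\x)$ has total degree at most one in the weights of any given sum node. This is well known (see, e.g., \cite{ZPG16}), and follows by induction from the leaves. A sum node multiplies each child by one of its own weights, none of which occurs below it. A product node multiplies subcircuits that involve disjoint variables, and therefore share no node.

It follows that $D(E;F,G)$ has degree at most two in the weights of each sum node. A monomial containing a square $w_e^2$ thus contains no other weight of that node. Rewrite each such square as
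\[
w_e^2=w_e\Bigl(1-\sum_{e'\neq e}w_{e'}\Bigr),
\]
where $e'$ ranges over the other edges leaving the same node. This preserves the value at normalized weights, and removes the square without creating another.
\end{proof}

Normalization cannot be dropped. Let $m_{ab}$ be the product of the indicators of $X_1=a$ and $X_2=b$, and consider the decomposable SPN
\[
t\,(m_{00}+3m_{01}+m_{11})+(m_{00}+2m_{10}+2m_{11}),
\]
in which $t$ is the weight of a single edge. Here
\[
D(X_1=0;\,X_2=0,\,X_2=1)=(t+1)(t+2)-6t=(t-1)(t-2),
\]
so the conditional constraint holds at $t=1$ and $t=2$, but not at $t=3$. With the other weights fixed, a multilinear polynomial is affine in $t$, and if it vanishes at $1$ and $2$ then it vanishes at $3$. No multilinear system in the unnormalized weights can therefore define this constraint. The same applies to independence, and to intervention on $X_2$ when it has no parents, since in this example all three constraints coincide.

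\section{Discussion and Conclusions}

We have proved the three definability theorems of \cite{PB20}, each in both directions and including the interventional case, whose computation was left out there. The proof assumes only that the probabilities in the constraint are defined. It places no condition on the structure or normalization of the network.

The original arguments are elementary, and the gain lies in how much of them can be removed. Three derivations and three analyses of degree are replaced by one comparison of the coefficients of $f(\x)^2$. This also shows that the contrast between ``linear'' and ``quadratic'' constraints comes from the way the equations were written, as all three kinds are multilinear. Theorem~\ref{thm:weights} carries that conclusion over to the weights of normalized decomposable networks. These results concern the form of the equations, and make no claim about the cost of solving them.

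\end{document}
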